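\documentclass[11pt]{article}
\usepackage[margin=2.5cm,nohead]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\grad}{grad}

\begin{document}

\title{Iteration-complexity of the gradient method on Riemannian manifolds without comparison theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the bound $f(p_N)-f^*\le L\,d^2(p_0,p_*)/(2N)$, which Bento, Ferreira and Melo deduced from Toponogov's theorem for the gradient method on manifolds with non-negative curvature. We first derive it from a single Taylor estimate, in a short self-contained argument. We then give a proof in which curvature never appears. It shows that the bound holds, with the same constant, on every complete Riemannian manifold.\\

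\noindent
{\bf keywords:} Complexity, gradient method, geodesic convexity, potential function, Riemannian manifold.
\end{abstract}

\section{Introduction}

Many methods of convex optimization extend to Riemannian manifolds once line segments are replaced by geodesics. Their analysis is harder to extend, since the squared distance from a new iterate to a solution can no longer be expanded as a square. The usual substitute is a triangle comparison theorem, which brings with it an assumption on the curvature.

For the gradient method with stepsize $1/L$, applied to a convex function with $L$-Lipschitz gradient, Bento, Ferreira and Melo \cite[Theorem~2]{BFM} proved that
\begin{equation}\label{eq:main}
f(p_N)-f^*\le \frac{L\,d^2(p_0,p_*)}{2N},\qquad N=1,2,\ldots,
\end{equation}
when the curvature is non-negative. The shortest proof we know combines Toponogov's hinge inequality with convexity and the descent lemma, sums over the iterations, and uses the monotonicity of $f(p_k)$. Comparison inequalities also underlie \cite{ZS,FLP,AM,MRP}. When negative curvature is allowed, the bounds of \cite{ZS,FLP,MRP} depend on a lower curvature bound, except in special cases such as hyperbolic space. On Hadamard manifolds, \cite{SJSW} removes this dependence, but for a modified method and up to logarithmic factors.

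In this paper, we prove \eqref{eq:main} at full strength in two ways, quoting neither a comparison theorem nor a lemma of \cite{BFM}. The first proof uses curvature only through the sign of one term in the Jacobi equation. One Taylor estimate, applied to the standard Euclidean potential \cite{BG}, replaces the hinge inequality, the descent lemma and the monotonicity step. Its ingredients are classical: Lemmas~\ref{le:dist} and~\ref{le:taylor} are a stripped-down form of the analytic approach to Toponogov's theorem; see \cite{Meyer}.

The second proof removes the geometric difficulty altogether. It needs only the first variation of distance, and no curvature tensor or Jacobi field. The idea is that a gradient step departs from the gradient flow only as far as the gradient changes, and every such change forces the norm of the gradient to drop. To our knowledge, this argument and the validity of \eqref{eq:main} in arbitrary curvature are new. The closest earlier work is that of Hirai and Sakabe \cite[Section~3.2]{HS}, who transport the gradient along a step to show that its norm does not increase on Hadamard manifolds. We also borrow the co-coercivity idea of \cite{BH}, the distance inequality for gradient flows \cite{AGS}, and potentials containing a squared gradient norm \cite{TB}.

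The simplification claimed here concerns the whole argument, including its geometric input. If Toponogov's theorem is granted for free, neither proof is shorter than the known one. The first proof is a modest economy with known tools. The second needs less geometry and proves more, but contains more arithmetic.

Section~\ref{sec:aux} fixes the notation, proves two lemmas and states the problem. Sections~\ref{sec:nonneg} and~\ref{sec:any} contain the two proofs, and Section~\ref{sec:final} closes with some remarks.

\section{Notations and basic results}\label{sec:aux}

We use only basic Riemannian geometry, as in \cite{doCarmo}. {\it Throughout, $M$ is a complete, connected, finite dimensional Riemannian manifold}, with distance $d$. Parallel transport along a geodesic $\gamma$ from $\gamma(a)$ to $\gamma(b)$ is written $P_{\gamma,a,b}$. We call $v\in T_pM$ a {\it minimal vector} from $p$ to $y$ if $\exp_pv=y$ and $\|v\|=d(p,y)$. Such a vector exists by the Hopf--Rinow theorem, and it need not be unique.

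A function $f:M\to\mathbb R$ is {\it convex} if it is convex along every geodesic. If it is also differentiable, then
\begin{equation}\label{eq:convex}
f(\exp_pv)\ge f(p)+\langle\grad f(p),v\rangle,\qquad p\in M,\quad v\in T_pM.
\end{equation}

\begin{definition}\label{def:lip}
A differentiable function $f$ has $L$-Lipschitz gradient if every geodesic $\gamma$ satisfies
$\|P_{\gamma,a,b}\grad f(\gamma(a))-\grad f(\gamma(b))\|\le L\,d(\gamma(a),\gamma(b))$ for all $a,b$.
\end{definition}

The first lemma bounds a distance by the energy of one explicit curve. It therefore holds at cut points as well.

\begin{lemma}\label{le:dist}
Let $v$ be a minimal vector from $p$ to $y$, and let $w\in T_pM$. Then, as $t\to0$:
\begin{itemize}
\item[(i)] $d^2(\exp_p(tw),y)\le\|v\|^2-2t\langle v,w\rangle+O(t^2)$;
\item[(ii)] if $M$ has non-negative curvature, $d^2(\exp_p(tw),y)\le\|v-tw\|^2+o(t^2)$.
\end{itemize}
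\end{lemma}

\begin{proof}
Extend $w$ to a parallel field $W$ along $\sigma(s)=\exp_p(sv)$, and put
\[
\alpha(t,s)=\exp_{\sigma(s)}\big(t(1-s)W(s)\big),\qquad J=\partial_s\alpha .
\]
The curve $\alpha(t,\cdot)$ joins $\exp_p(tw)$ to $y$, so $d^2(\exp_p(tw),y)\le\int_0^1\|J\|^2ds$. At $t=0$ we have $J=\sigma'$ and $D_tJ=D_s\partial_t\alpha=-W$. Expanding $\|J\|^2$ in $t$, uniformly in $s\in[0,1]$, gives (i). The curves $\alpha(\cdot,s)$ are geodesics, so in non-negative curvature the Jacobi equation gives $\langle D_t^2J,J\rangle\le0$. Hence $\partial_t^2\|J\|^2\le2\|w\|^2$ at $t=0$, which gives (ii).
\end{proof}

The second lemma is Taylor's inequality for functions that only have expansions from above.

\begin{lemma}\label{le:taylor}
Let $\phi:[0,1]\to\mathbb R$ be continuous and $C\in\mathbb R$. Suppose that for each $\tau\in[0,1)$ there is $m_\tau\in\mathbb R$ with
$\phi(\tau+t)\le\phi(\tau)+m_\tau t+Ct^2+o(t^2)$ as $t\to0$. Then $\phi(1)\le\phi(0)+m_0+C$.
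\end{lemma}

\begin{proof}
For $\eta>0$, let $\psi(t)=\phi(t)-(m_0+\eta)t-(C+\eta)t^2$. Its minimum is not at $0$, since $\psi(t)\le\psi(0)-\eta t+o(t)$. Nor is it at an interior point $\tau$, since $\psi(\tau+t)+\psi(\tau-t)-2\psi(\tau)\le-2\eta t^2+o(t^2)$. Thus $\psi(1)\le\psi(0)$, and we let $\eta\to0$.
\end{proof}

The problem under study is
\begin{equation}\label{eq:problem}
\min\{f(p):p\in M\}.
\end{equation}
{\it In the rest of the paper, $f$ is convex with $L$-Lipschitz gradient, $L>0$, the point $p_*$ is any solution of \eqref{eq:problem}, and $f^*=f(p_*)$.}

\section{Iteration-complexity analysis}

The first subsection below works under the hypotheses of \cite{BFM}. The second drops the hypothesis on curvature and uses, of the two lemmas above, only Lemma~\ref{le:dist}(i). Both concern the following method.
\\[3mm]
\noindent
\fbox{
\begin{minipage}{5.55in}
{\bf Gradient method}
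\begin{itemize}
\item[(0)] Choose $p_0\in M$ and put $k=0$;
\item[(1)] compute $p_{k+1}=\exp_{p_k}\big(-\tfrac1L\grad f(p_k)\big)$;
\item[(2)] increase $k$ by one and return to (1).
\end{itemize}
\end{minipage}
}
\\[3mm]
Replacing $f$ by $(f-f^*)/L$ does not change the iterates. {\it We therefore take $L=1$ and $f^*=0$ in all proofs}, and write
\[
f_k=f(p_k),\qquad r_k=d(p_k,p_*),\qquad g_k=\grad f(p_k),\qquad x_k=\|g_k\|^2,\qquad \gamma_k(s)=\exp_{p_k}(-sg_k).
\]

\subsection{Gradient method in non-negative curvature}\label{sec:nonneg}

\begin{theorem}\label{th:nonneg}
If $M$ has non-negative curvature, then the gradient method satisfies \eqref{eq:main}. In particular, $\mathcal O(Ld^2(p_0,p_*)/\epsilon)$ iterations suffice to reach $f(p_N)-f^*<\epsilon$.
\end{theorem}

\begin{proof}
Let $E_k=2kf_k+r_k^2$ and
\[
\phi(t)=2(k+1)f(\gamma_k(t))+d^2(\gamma_k(t),p_*).
\]
By Definition~\ref{def:lip}, $(f\circ\gamma_k)'$ is $x_k$-Lipschitz. Together with Lemma~\ref{le:dist}(ii), this shows that $\phi$ satisfies the hypothesis of Lemma~\ref{le:taylor} with
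\[
C=(k+2)x_k,\qquad m_0=-2(k+1)x_k+2\langle g_k,v\rangle,
\]
where $v$ is a minimal vector from $p_k$ to $p_*$. By \eqref{eq:convex}, $\langle g_k,v\rangle\le-f_k$. Since $\phi(0)=E_k+2f_k$ and $\phi(1)=E_{k+1}$, we obtain
\begin{equation}\label{eq:E}
E_{k+1}\le E_k-kx_k .
\end{equation}
Hence $2Nf_N\le E_N\le E_0=r_0^2$.
\end{proof}

The same inequality gives the gradient bound of \cite[Corollary~2]{BFM}, with $\sqrt2$ in place of $\sqrt8$.

\begin{corollary}
If $M$ has non-negative curvature and $N\ge1$, then
\[
\min_{1\le k\le N}\|\grad f(p_k)\|\le\frac{\sqrt2\,L\,d(p_0,p_*)}{N}.
\]
\end{corollary}

\begin{proof}
Summing \eqref{eq:E} gives $\sum_{k=1}^Nkx_k\le r_0^2$, and $\sum_{k=1}^Nk\ge N^2/2$.
\end{proof}

\subsection{Gradient method in arbitrary curvature}\label{sec:any}

We begin with co-coercivity along a geodesic. For $f$ of class $C^2$, it is just the inequality $H^2\preceq H$ for a symmetric operator with $0\preceq H\preceq I$. To avoid assuming that $f$ is $C^2$, we use Rademacher's theorem: a locally Lipschitz map between open subsets of Euclidean spaces is differentiable almost everywhere.

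\begin{lemma}\label{le:coco}
Let $L=1$, $\gamma(s)=\exp_p(sw)$ and $u(s)=P_{\gamma,s,0}\grad f(\gamma(s))$. Then $u$ is Lipschitz, $\|u'\|^2\le\langle u',w\rangle$ almost everywhere, and
\begin{equation}\label{eq:coco}
\|u(t)-u(s)\|^2\le(t-s)\langle u(t)-u(s),w\rangle,\qquad s\le t.
\end{equation}
\end{lemma}

\begin{proof}
By Definition~\ref{def:lip}, $u$ is Lipschitz and $\grad f$ is locally Lipschitz in charts. So the Hessian $H=\nabla\grad f$ exists, and is symmetric, outside a Borel null set $Z\subset M$. Convexity and Definition~\ref{def:lip} give $0\preceq H\preceq I$. If $\gamma(s)\notin Z$ for almost every $s$, then almost everywhere
\[
\|u'\|^2=\|H\gamma'\|^2\le\langle H\gamma',\gamma'\rangle=\langle u',w\rangle,
\]
and \eqref{eq:coco} follows by integration and the Cauchy--Schwarz inequality.

For each $s$, the map $(p,w)\mapsto\exp_p(sw)$ is a diffeomorphism of $TM$ (the geodesic flow) followed by the projection onto $M$. The preimage of $Z$ under it is therefore null. By Fubini's theorem, the previous paragraph applies to almost every $(p,w)$. Both sides of \eqref{eq:coco} are continuous in $(p,w)$, so \eqref{eq:coco} holds on every geodesic. Dividing by $(t-s)^2$ and letting $t\downarrow s$ gives the inequality for $u'$ on every geodesic.
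\end{proof}

\begin{corollary}
Let $L=1$ and $f^*=0$. Let $g=\grad f(p)$, let $v$ be a minimal vector from $p$ to $p_*$, and put $r=\|v\|$. Then
\begin{equation}\label{eq:star}
\max\{f(p),\|g\|^2\}\le-\langle g,v\rangle,\qquad \|g\|\le r,\qquad f(p)\le r\|g\|-\tfrac12\|g\|^2.
\end{equation}
\end{corollary}

\begin{proof}
Since $\grad f(p_*)=0$, the first inequality follows from \eqref{eq:convex} and from \eqref{eq:coco} with $w=v$, $s=0$, $t=1$. It implies the second. Along a unit speed minimal geodesic from $p_*$ to $p$, the slope of $f$ at time $t$ is at most $t$ by Definition~\ref{def:lip}, and at most $\|g\|$ by convexity. Integrating $\min\{t,\|g\|\}$ over $[0,r]$ gives the third.
\end{proof}

The next lemma takes the place of the hinge inequality. For a fixed $k$ and $s\in[0,1]$, put
\[
h(s)=f(\gamma_k(s)),\qquad q(s)=-h'(s),\qquad I_k=2\int_0^1\max\{h,q\}\,ds .
\]

\begin{lemma}\label{le:step}
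Let $L=1$ and $f^*=0$. Then:
\begin{itemize}
\item[(i)] $q(s)\ge(1-s)x_k$ and $q(s)\ge x_{k+1}$; consequently, $h(s)\ge f_{k+1}+(1-s)x_{k+1}$;
\item[(ii)] there is $\varepsilon_k\ge0$ such that
\[
r_{k+1}^2+I_k\le(r_k+\varepsilon_k)^2,\qquad
\varepsilon_k^2\le\tfrac13(x_k-x_{k+1}),\qquad
\varepsilon_k^2\le\tfrac3{20}x_k .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Write $g=g_k$. If $g=0$, then $h=q=0$ and we take $\varepsilon_k=0$. Otherwise, let $u$ be as in Lemma~\ref{le:coco} with $p=p_k$ and $w=-g$. Then $u(0)=g$ and $q=\langle u,g\rangle$, and that lemma gives
\begin{equation}\label{eq:u}
\|u'\|^2\le-q'\ \text{ a.e.},\qquad \|g-u(s)\|^2\le s\langle g-u(s),g\rangle .
\end{equation}
The second inequality remains true with the factor $s$ replaced by $1$, and then reads $\|u\|^2\le q$. By the first, $q$ is non-increasing, so $q(s)\ge q(1)\ge\|u(1)\|^2=x_{k+1}$. Completing the square in the second inequality gives
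\begin{equation}\label{eq:ball}
\|u(s)-(1-\tfrac s2)g\|\le\tfrac s2\|g\| .
\end{equation}
Hence $q(s)\ge(1-s)x_k$. This proves (i), and shows that $u(s)\ne0$ for $s<1$.

For $s<1$, decompose $g=\lambda u+n$ with $n\perp u$, so that $\lambda=q/\|u\|^2\ge1$. Define $\varepsilon_k=\int_0^1\|n\|\,ds$. Since $\|n\|$ is the distance from $g$ to the line $\mathbb Ru$, we have $\|n(s)\|\le\|g-u(s)\|\le\int_0^s\|u'\|$. By the Cauchy--Schwarz inequality and \eqref{eq:u},
\[
\varepsilon_k^2\le\Big(\int_0^1(1-s)\|u'\|\,ds\Big)^2\le\tfrac13\big(q(0)-q(1)\big)\le\tfrac13(x_k-x_{k+1}).
\]
Likewise, \eqref{eq:ball} gives $\|n\|\le\|g-\frac2{2-s}u\|\le\frac s{2-s}\|g\|$. Thus $\varepsilon_k^2\le(2\ln2-1)^2x_k\le\frac3{20}x_k$.

Finally, consider the Lipschitz function $r(s)=d(\gamma_k(s),p_*)$. Let $v$ be a minimal vector from $\gamma_k(s)$ to $p_*$, transported back to $p_k$ along $\gamma_k$. Lemma~\ref{le:dist}(i), \eqref{eq:star} and $\lambda\ge1$ give, for almost every $s$,
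\[
\tfrac12(r^2)'\le\langle g,v\rangle=\lambda\langle u,v\rangle+\langle n,v\rangle\le-\max\{h,q\}+r\|n\| .
\]
Therefore the positive Lipschitz function $R(s)=\big(r(s)^2+2\int_0^s\max\{h,q\}\big)^{1/2}$ satisfies $R'\le r\|n\|/R\le\|n\|$. Integrating gives $R(1)\le r_k+\varepsilon_k$, which completes (ii).
\end{proof}

What remains is a computation with real numbers.

\begin{theorem}\label{th:any}
On every complete Riemannian manifold, the gradient method satisfies, for all $N\ge1$,
\[
f(p_N)-f^*\le\frac{L\,d^2(p_0,p_*)}{2N},\qquad d(p_N,p_*)\le\sqrt2\,d(p_0,p_*).
\]
In particular, $\mathcal O(Ld^2(p_0,p_*)/\epsilon)$ iterations suffice to reach $f(p_N)-f^*<\epsilon$, whatever the curvature.
\end{theorem}

\begin{proof}
Let $V_k=c_kr_k^2+a_kf_k+b_kx_k$, with coefficients given by the following table. Its last row lists $\mu_k=(1/c_{k+1}-1/c_k)^{-1}$. Note that $c_k\ge\frac12$ for all $k$.
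\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|cccc}
 & k=0&k=1&k=2&k\ge3\\ \hline
1/c_k&1&\frac54&\frac32&2-\frac{2}{3(k-1)}\\
a_k&0&\frac45&\frac{32}{15}&k\\
b_k&0&\frac15&\frac9{10}&\frac{k(k-1)}2\\ \hline
\mu_k&4&4&6&3b_k
\end{array}
\]
The Cauchy--Schwarz inequality gives $c_{k+1}(r_k+\varepsilon_k)^2\le c_kr_k^2+\mu_k\varepsilon_k^2$. By Lemma~\ref{le:step}(ii), we therefore have $V_{k+1}\le V_k$ provided that
\begin{equation}\label{eq:check}
c_{k+1}I_k+a_kf_k+b_kx_k-\mu_k\varepsilon_k^2\ \ge\ a_{k+1}f_{k+1}+b_{k+1}x_{k+1}.
\end{equation}
For $k\ge3$, this is the sum of three inequalities supplied by Lemma~\ref{le:step}:
\[
c_{k+1}I_k\ge f_{k+1},\qquad kf_k\ge k(f_{k+1}+x_{k+1}),\qquad b_k(x_k-3\varepsilon_k^2)\ge b_kx_{k+1}.
\]
For the first three steps, we use $\varepsilon_k^2\le\frac3{20}x_k$ and Lemma~\ref{le:step}(i).
\begin{itemize}
\item[$k=0$:] Bounding $\max\{h,q\}$ below by $q$ on $[0,\frac12]$ and by $h$ on $[\frac12,1]$ gives $I_0\ge\frac34x_0+f_1+\frac14x_1$. So the left side of \eqref{eq:check} is at least $\frac45f_1+\frac15x_1$.

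\item[$k=1$:] Using $q\ge(1-s)x_1$ on $[0,\frac12]$ and $q\ge x_2$ on $[\frac12,1]$ gives
\[
f_1\ge f_2+\tfrac38x_1+\tfrac12x_2,\qquad
I_1\ge2\int_0^1h\,ds=2f_2+2\int_0^1sq\,ds\ge2f_2+\tfrac16x_1+\tfrac34x_2 .
\]
So the left side is at least $\frac{32}{15}f_2+\frac9{10}x_2+(\frac{11}{18}-\frac35)x_1$, and the last term is non-negative.

\item[$k=2$:] Using $h$ on $[0,\theta]$ and $q$ on $[\theta,1]$, with $\theta=\frac{13}{18}$, gives
$I_2\ge2\theta f_3+(2-\theta^2)x_3\ge\frac{13}9(f_3+x_3)$. Also $f_2\ge f_3+x_3$. So the left side is at least $(\frac{13}{15}+\frac{32}{15})(f_3+x_3)=3(f_3+x_3)$.
\end{itemize}
Thus $V_N\le V_0=r_0^2$, and in particular $r_N^2\le2r_0^2$. It remains to show that
\[
V_N\ \ge\ Nf_N+\tfrac12r_N^2+\tfrac12N(N-1)x_N\ \ge\ 2Nf_N .
\]
The first inequality is read from the table for $N\ge3$. For $N=1,2$ it follows from $f_1\le r_1^2$ and $x_2\le r_2^2$, both consequences of \eqref{eq:star}. The second holds because, again by \eqref{eq:star},
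\[
Nf_N\le Nr_N\|g_N\|-\tfrac12Nx_N\le\tfrac12r_N^2+\tfrac12N(N-1)x_N.\qedhere
\]
\end{proof}

\section{Final remarks}\label{sec:final}

The bound \eqref{eq:main} needs neither a comparison theorem nor a hypothesis on the curvature. Mart\'inez-Rubio, Roux and Pokutta \cite{MRP} asked for one efficient method combining the best rates and the best iterate bounds of their various algorithms. In the smooth convex case, Theorem~\ref{th:any} shows that the plain gradient method has curvature-free bounds of both kinds. Our hypotheses on $f$ are global, however, whereas theirs are imposed on a ball. We do not know the optimal constants in Theorem~\ref{th:any}, or whether some potential treats the first three steps in the same way as the others.

\end{document}
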